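\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Uniform Least Squares Expansions over
Covariate Subsets, with Consequences for Inference on Mediation Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

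\begin{document}
\maketitle

\begin{abstract}
We study least squares regressions fitted simultaneously on many subsets of a
high-dimensional sub-Gaussian vector, with no linear model assumed.
Chakrabortty, Nandy and Li bounded every term in the linear expansion of these
estimators, uniformly over the subsets, and based their theory of inference for
mediation effects on this theorem. We give a short, self-contained proof. All the
random quantities in the theorem are read off one bilinear form, and that form is
bounded by averaging over the unit ball of the sub-Gaussian norm. The tools are
the inequalities of Jensen and Markov and a union bound. We recover all the
original bounds, with the value $12$ for their unspecified absolute constant,
and find that one hypothesis is unnecessary. We also deduce the consistency and
limit laws of the MIDA estimator of mediation effects.
\end{abstract}

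\section{Introduction}

Observational data usually determine a causal graph only up to Markov
equivalence, and different graphs in the equivalence class call for different
adjustment sets. The IDA method of \citet{MKB09} therefore fits one regression
for each candidate set. The MIDA method of \citet{CNL18}, henceforth CNL, does
the same for mediation effects and averages the coefficients. Many of these
regressions may be misspecified, and both their number and their dimension may
grow with the sample size. Inference thus rests on a linear expansion of least
squares that holds uniformly over a family of subsets.

The main non-asymptotic result of CNL, their Theorem 5.1, is such an expansion.
Its proof applies the covariance inequality of
\citet[Section 4.7]{Vershynin18} four times: to the covariates, to the
covariates together with the response, and to the sample mean of each. That
inequality in turn rests on a net argument and Bernstein's inequality. The proof
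also uses a Hoeffding-type bound, interlacing of singular values and a
perturbation lemma for inverses.

There are several closely related results. \citet{vdG14} treated misspecified
least squares over subsets through empirical norms and inner products.
\citet{KBBGZ18,KBBC19} reduced the expansion to a short deterministic
inequality, after which the Gram matrix and the score remain to be bounded.
\citet[Proposition 2]{Zhivotovskiy24} proved the isotropic covariance inequality
without nets, by applying the PAC-Bayesian method (see also \citealp{CG17}) to
uniform distributions on Euclidean balls.

\paragraph{Our contributions.}
We prove Theorem 5.1 of CNL in full (Theorem \ref{thm:main} below) from one
elementary lemma. We work in the linear space of random variables spanned by the
constant $1$, the response and the selected covariates, and we use
\emph{the sub-Gaussian norm itself} as the norm on this space. The lemma says
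that, for all $f$ and $g$ in the space, the sample mean of $fg$ is close to its
expectation relative to $\sg{f}\sg{g}$. Four choices of $(f,g)$ then control the
Gram matrix, the score and the two sample means, all on the same event.

The averaging step in the lemma is an idea we take from Zhivotovskiy. We observe
that it works for the unit ball of any norm, and that in this form it needs
neither entropy duality nor isotropy. Remark \ref{rem:compare} compares the
proofs in more detail.

\smallskip\noindent\emph{Organization.}
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the
theorem. Section \ref{sec:mida} gives its consequences for MIDA, and Section
\ref{sec:disc} concludes. The complete proof of the theorem is in Appendices
\ref{app:thm}--\ref{app:lem}. Appendices \ref{app:cor1}--\ref{app:cor2} concern
only MIDA.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and the Sub-Gaussian Norm}

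Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$. For $f=f(Z)$,
write $\Pn f:=n^{-1}\sum_{i=1}^n f(Z_i)$. Both the Euclidean and the spectral
norm are denoted by $\|\cdot\|_2$. For a random variable $f$ and a random vector
$U$, set
\[
\sg{f}:=\inf\{a>0:\ \E\exp(f^2/a^2)\le 2\},\qquad
\sg{U}^*:=\sup_{\|v\|_2\le1}\sg{v^TU}.
\]
We identify variables that agree almost surely. Then $\sg{\cdot}$ is a norm on
the sub-Gaussian variables, which are those for which it is finite. If
$\sg{f}\le1$, then $\E e^{f^2}\le2$ by monotone convergence. From
$1+x^2\le e^{x^2}$ and the definition,
\begin{equation}\label{eq:basic}
\E f^2\le\sg{f}^2,\qquad \sg{1}=(\log2)^{-1/2}\le\sqrt2 .
\end{equation}

\subsection{Problem Setup}

Let $Z=(Y,X)\in\R\times\R^p$. Let $\cS$ be a family of $L_n\ge 1$ nonempty
subsets of $\{1,\dots,p\}$, each of size at most $q_n$. Write $\tY:=Y-\E Y$ and
$\tX:=X-\E X$. For $S\in\cS$, let $\tX_S$ be the corresponding subvector, and put
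\[
\Sigma_S:=\E(\tX_S\tX_S^T),\quad
\beta_S:=\Sigma_S^{-1}\E(\tX_S\tY),\quad
e_S:=\tY-\tX_S^T\beta_S,\quad
\Psi_S:=\Sigma_S^{-1}\tX_Se_S .
\]
Thus $\E e_S=0$ and $\E(\tX_Se_S)=0$. With $m_S:=\Pn\tX_S$, the sample
covariance matrix and the least squares slope (fitted with an intercept) are
\[
\widehat\Sigma_S:=\Pn(\tX_S\tX_S^T)-m_Sm_S^T,\qquad
\widehat\beta_S:=\widehat\Sigma_S^{-1}\{\Pn(\tX_S\tY)-m_S\,\Pn\tY\}.
\]

\section{Least Squares over a Family of Covariate Subsets}\label{sec:main}

\paragraph{The three terms of the error.}
Suppose that $\widehat\Sigma_S$ is invertible. Substituting
$\tY=\tX_S^T\beta_S+e_S$ gives
\begin{gather}
\widehat\beta_S-\beta_S=\Pn\Psi_S+T_{n,S}+R_{n,S},\qquad\text{where}
\label{eq:decomp}\\
T_{n,S}:=(\widehat\Sigma_S^{-1}-\Sigma_S^{-1})\,\Pn(\tX_Se_S),\qquad
R_{n,S}:=-\widehat\Sigma_S^{-1}m_S\,\Pn e_S .\notag
\end{gather}
These are the terms used by CNL, who write the last one in the equivalent form
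$\widehat\Sigma_S^{-1}(m_Sm_S^T\beta_S-m_S\Pn\tY)$.

\begin{assumption}[Tails and eigenvalues]\label{ass:main}
For every $S\in\cS$:
\begin{enumerate}
\item[(i)] $\sg{\tY}\le\sigma_Y<\infty$, $\sg{\tX_S}^*\le\sigma_X<\infty$, and
the eigenvalues of $\Sigma_S$ lie in $[\lambda,\Lambda]\subset(0,\infty)$;
\item[(ii)] the eigenvalues of the covariance matrix of $(Y,X_S)$ lie in
$[\widetilde\lambda,\widetilde\Lambda]\subset(0,\infty)$.
\end{enumerate}
\end{assumption}

The bounds are expressed through
\[
K:=C_1\sigma_X^2\frac{\Lambda}{\lambda},\qquad
\widetilde K:=C_1(\sigma_X+\sigma_Y)^2
   \frac{\widetilde\Lambda}{\widetilde\lambda},\qquad
C_{\cS}:=\sqrt2\,\sigma_Y\lambda^{-1/2}.
\]
In CNL, $C_1$ is a sufficiently large absolute constant, inherited from the
covariance inequality and left unspecified. Here it may be any number
$C_1\ge12$.

\begin{theorem}[Uniform bounds for the terms in \eqref{eq:decomp}]
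\label{thm:main}
Let Assumption \ref{ass:main} hold. Put $r_n:=q_n+\log L_n$ and
$\widetilde r_n:=r_n+1$. For $c>0$, put $\bar c:=c+1$ and
\begin{align*}
\epsilon_{n,1}&:=\bar cK\Big(\sqrt{\frac{r_n}{n}}+\frac{r_n}{n}\Big),&
\epsilon_{n,2}&:=\bar c\widetilde K
 \Big(\sqrt{\frac{\widetilde r_n}{n}}+\frac{\widetilde r_n}{n}\Big),\\
\eta_{n,1}&:=32\bar cK\frac{r_n}{n}+\frac{\Lambda}{n},&
\eta_{n,2}&:=32\bar c\widetilde K\frac{\widetilde r_n}{n}
 +\frac{\widetilde\Lambda}{n},\\
\delta_n&:=\frac{2}{\lambda^2}\Big\{\bar cK
 \Big(\sqrt{\frac{r_n}{n}}+\frac{33r_n}{n}\Big)+\frac{\Lambda}{n}\Big\}.
\end{align*}
Let $c^*>0$ satisfy
\begin{equation}\label{eq:cstar}
(c^*+1)K\Big(\sqrt{\frac{r_n}{n}}+\frac{33r_n}{n}\Big)+\frac{\Lambda}{n}
\le\frac{\lambda}{2}.
\end{equation}
Then the following hold for every $c>0$.

\smallskip\noindent
(i) With probability at least $1-4\exp\{-\min(c,c^*)\,r_n\}$, every
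$\widehat\Sigma_S$ is invertible and
\begin{align*}
\sup_{S\in\cS}\|T_{n,S}\|_2
 &\le\delta_n(\epsilon_{n,1}C_{\cS}+\epsilon_{n,2})
 \ \lesssim\ \bar c^{\,2}\,\frac{r_n}{n},\\
\sup_{S\in\cS}\|R_{n,S}\|_2
 &\le\min\{\delta_n+\lambda^{-1},\,2\lambda^{-1}\}\,
 (\eta_{n,1}C_{\cS}+\eta_{n,2})\ \lesssim\ \bar c\,\frac{r_n}{n}.
\end{align*}
(ii) With probability at least $1-4\exp(-cr_n)$,
\[
\sup_{S\in\cS}\|\Pn\Psi_S\|_2
\le\lambda^{-1}(\epsilon_{n,1}C_{\cS}+\epsilon_{n,2})
\ \lesssim\ \bar c\,\sqrt{\frac{r_n}{n}}.
\]
The factors hidden in $\lesssim$ depend only on $C_1$ and the constants in
Assumption \ref{ass:main}.
\end{theorem}

\begin{remark}[Strength of the statement]\label{rem:strength}
Theorem \ref{thm:main} contains Theorem 5.1 of CNL. Their part (i) has the
smaller probability $1-8e^{-cr_n}-4e^{-c^*r_n}$, and has
$\delta_n+\lambda^{-1}$ in place of the minimum. Moreover, our proof uses $K$
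and $\widetilde K$ only through
\begin{equation}\label{eq:K}
K\ge12\sigma_X^2,\qquad \widetilde K\ge12\sigma_X\sigma_Y .
\end{equation}
The theorem therefore remains true without Assumption \ref{ass:main}(ii), if $K$
and $\widetilde K$ are defined by equality in \eqref{eq:K} and the terms
$\Lambda/n$ and $\widetilde\Lambda/n$ are deleted throughout.
\end{remark}

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
The shortest alternative that we know how to assemble from the literature
combines a deterministic step, as in \citet[Theorem 2.1]{KBBC19}, with
\citet[Proposition 2]{Zhivotovskiy24}. The proof of that proposition uses the
variational formula for relative entropy, a PAC-Bayesian lemma, and product,
centering and moment bounds for sub-exponential variables. Its conclusion is for
centered isotropic vectors and for the sub-Gaussian range of deviations. One
must therefore still whiten the data, account for the cross term and the sample
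means, and cover large $c$ in part (ii).

Our deterministic step is the usual one, and the saving is in the probabilistic
part. On the unit ball of $\sg{\cdot}$, the required exponential moment follows
from the definition of the norm and a power series. The passage to the supremum
is one use of Jensen's inequality. A single formula for the exponential tilt
covers all deviations, and no coordinates are needed.

The individual devices have precedents. Shrinking a convex set towards a point
and paying the volume ratio also appears in \citet{BK99}. Adjoining a constant
to handle centering is standard; see \citet[Section 3]{Catoni16}. Bounds for
products in terms of $\sg{\cdot}$ are known for far more general classes by
chaining \citep{Mendelson16}.
\end{remark}

\section{Consequences in High-Dimensional Settings: Inference for MIDA}
\label{sec:mida}

Now let $X\in\R^p$ satisfy $\tX=B^T\tX+\varepsilon$, where $B$ is the weighted
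adjacency matrix of a directed acyclic graph (DAG) and the errors
$\varepsilon_i$ are independent and centered. For a fixed $t$, the treatment is
$X_t$, the pre-treatment covariates are $X_1,\dots,X_{t-1}$, the mediators are
$X_{t+1},\dots,X_{p-1}$, and the response is $X_p$. No edge leaves $X_p$, and no
edge goes from a mediator to any of $X_1,\dots,X_t$. The model may change
with $n$.

Let $\mathcal M$ be the Markov equivalence class of the DAG induced on the
mediators, and let $\widehat{\mathcal M}$ be an estimate of it. The members of
$\mathcal M$ have a common skeleton. Let $A_j$ be the set of neighbors of $j$ in
that skeleton, and put $q_j:=|A_j|$ and $q:=\max_jq_j$. For a DAG $G$ on the
mediators, let $S_j(G)$ consist of $1,\dots,t$, $j$ and the parents of $j$
in $G$. The family $\cS_j:=\{S_j(G):G\in\mathcal M\}$ has at most $2^{q_j}$
distinct members. Put $k_j:=1+q_j+\log|\cS_j|$.

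Two kinds of regression enter, for each $t<j<p$.
\begin{itemize}
\item Take $Y=X_j$ and $S=\{1,\dots,t\}$. Let $\theta_j$, $\widehat\theta_j$ and
$Z_{tj}$ be the coordinates of $\beta_S$, $\widehat\beta_S$ and $\Psi_S$ that
belong to $X_t$.
\item Take $Y=X_p$ and $S=S_j(G)$. Let $\gamma_j$, $\widetilde\gamma_j$ and
$Z_{jp}$ be the averages over $G\in\mathcal M$ of the coordinates of $\beta_S$,
$\widehat\beta_S$ and $\Psi_S$ that belong to $X_j$. Define $\widehat\gamma_j$
like $\widetilde\gamma_j$, with $\widehat{\mathcal M}$ in place of $\mathcal M$.
\end{itemize}
MIDA estimates $\eta_j:=\theta_j\gamma_j$ by
$\widehat\eta_j:=\widehat\theta_j\widehat\gamma_j$. We write
$E_{n,j}:=\widehat\gamma_j-\widetilde\gamma_j$.

\subsection{Consistency and Asymptotic Linearity}

\begin{assumption}[Assumptions 4.1--4.5 of CNL]\label{ass:mida}
We have $\max_i\sg{\varepsilon_i}=O(1)$ and
$\P(\widehat{\mathcal M}\ne\mathcal M)\to0$. For some $a\ge0$ and $b\in(0,1]$,
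$p=O(n^a)$ and $q=O(n^{1-b})$. The principal submatrices of $\Cov(X)$ of order
at most $q+t+2$ have their eigenvalues in a fixed interval
$[C_2,C_3]\subset(0,\infty)$.
\end{assumption}

\begin{corollary}[Theorems 4.1 and 6.1 of CNL]\label{cor:linear}
Under Assumption \ref{ass:mida}, $\max_j|\widehat\gamma_j-\gamma_j|$ and
$\max_j|\widehat\eta_j-\eta_j|$ tend to zero in probability. For each $j$,
\begin{align*}
\widehat\gamma_j-\gamma_j&=E_{n,j}+\Pn Z_{jp}+O_{\P}(k_j/n),\\
\widehat\eta_j-\eta_j&=\widehat\theta_jE_{n,j}
 +\Pn(\theta_jZ_{jp}+\gamma_jZ_{tj})+(\Pn Z_{jp})(\Pn Z_{tj})
 +\widehat\theta_j\,O_{\P}(k_j/n)+\widetilde\gamma_j\,O_{\P}(1/n).
\end{align*}
\end{corollary}

\subsection{Limit Distributions}

\begin{assumption}[Assumptions 6.1--6.2 of CNL]\label{ass:clt}
We have $k_j=o(\sqrt n)$. With $N_j:=A_j\cup\{1,\dots,t\}$, there is a constant
$v_0>0$ such that $\Var(X_p\mid X_{N_j},X_j)>v_0$ almost surely and
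$\E\Var(X_j\mid X_{N_j})>v_0$.
\end{assumption}

Define the quadratic form $Q(x,y):=\E(xZ_{jp}+yZ_{tj})^2$ on $\R^2$. Let
$\rho_n$ be the correlation of $Z_{tj}$ and $Z_{jp}$, and put
\[
M_n:=|\theta_j|+|\gamma_j|,\qquad
\widetilde T_n:=\sqrt n\,(\widehat\eta_j-\eta_j)\big/
 Q(\widehat\theta_j,\widetilde\gamma_j)^{1/2}.
\]

\begin{corollary}[Corollaries 6.1--6.2 and Theorem 6.2 of CNL]\label{cor:clt}
Under Assumptions \ref{ass:mida}--\ref{ass:clt}, the following limits hold in
distribution.
\begin{enumerate}
\item[(i)] $\sqrt n\,(\widehat\gamma_j-\gamma_j)/(\E Z_{jp}^2)^{1/2}
\to\mathcal N(0,1)$.
\item[(ii)] If $\sqrt nM_n\to\infty$, then
$\sqrt n\,(\widehat\eta_j-\eta_j)/Q(\theta_j,\gamma_j)^{1/2}$ and
$\widetilde T_n$ both tend to $\mathcal N(0,1)$.
\item[(iii)] If $\sqrt nM_n\to0$ and $\rho_n\to\rho$, then
$\widetilde T_n\to W_1W_2/(W_1^2+W_2^2+2\rho W_1W_2)^{1/2}$, where $(W_1,W_2)$
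is centered Gaussian with unit variances and correlation $\rho$.
\end{enumerate}
\end{corollary}

\begin{remark}
We have made two conventions explicit. First, CNL omit the summand $1$ in $k_j$.
It affects the order only when $q_j=0$, in which case their remainder term would
read $O_{\P}(0)$. Second, they distinguish the cases $M_n\ne0$ and $M_n=0$,
treating $\theta_j$, $\gamma_j$ and $\rho_n$ as fixed. Parts (ii) and (iii)
cover that situation. Part (iii) also shows that $M_n\neq0$ alone does not give
normality when the parameters vary with $n$.
\end{remark}

\section{Discussion}\label{sec:disc}

The uniform expansion needs just one probabilistic fact: sample inner products
approximate population inner products on each of $L_n$ spaces of dimension at
most $q_n+2$. Measuring the error in the sub-Gaussian norm gives this fact a
short proof, and it removes the condition numbers from $K$ and $\widetilde K$.
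The rates are those of CNL, and we have not tried to optimize the constant $12$.

\appendix
\section{Proofs of the Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

We use one lemma, which is proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:key}
Let $V$ be a linear space of sub-Gaussian functions of $Z$ with
$1\le\dim V\le d$, and let $u>0$. With probability at least $1-4^de^{-2u}$,
\begin{equation}\label{eq:key}
|\Pn(fg)-\E(fg)|\le\Delta\,\sg{f}\sg{g}\quad\text{for all }f,g\in V,
\qquad\text{where }\Delta:=12\Big(\sqrt{\frac un}+\frac un\Big).
\end{equation}
\end{lemma}

Write $r=r_n$. Apply the lemma with $u=\bar cr$ and $d=q_n+2$ to the span of
$1$, $\tY$ and the coordinates of $\tX_S$, for each $S\in\cS$. Let $\pi$ be the
probability that \eqref{eq:key} fails for some $S$. Since
$4^{q_n}L_n\le e^{2r}$, the union bound gives $\pi\le16e^{-2cr}$. Hence
$\pi\le\sqrt\pi\le4e^{-cr}$. We work on the complementary event, fix $S$, and
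drop it from the notation.

Orthogonality gives
$\lambda\|\beta\|_2^2\le\E(\tX^T\beta)^2\le\E\tY^2\le\sigma_Y^2$, so
$\sg{e}\le\kappa:=\sigma_XC_{\cS}+\sigma_Y$. By \eqref{eq:K},
\begin{equation}\label{eq:const}
12\sigma_X^2\le K,\qquad 12\sigma_X\kappa\le KC_{\cS}+\widetilde K .
\end{equation}
In \eqref{eq:key}, take $(f,g)$ equal to $(v^T\tX,w^T\tX)$, $(v^T\tX,e)$,
$(v^T\tX,1)$ and $(e,1)$ in turn, and maximize over unit vectors $v$ and $w$.
In the last three cases $\E(fg)=0$. With \eqref{eq:basic}, we get
\begin{equation}\label{eq:four}
\begin{aligned}
\|\Pn(\tX\tX^T)-\Sigma\|_2&\le\Delta\sigma_X^2,&\qquad
\|\Pn(\tX e)\|_2&\le\Delta\sigma_X\kappa,\\
\|m\|_2&\le\sqrt2\,\Delta\sigma_X,&
|\Pn e|&\le\sqrt2\,\Delta\kappa .
\end{aligned}
\end{equation}

\emph{Part (ii).}
As $\Delta\le12\bar c(\sqrt{r/n}+r/n)$, the first row of \eqref{eq:four} and
\eqref{eq:const} give
\begin{equation}\label{eq:first}
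\|\Pn(\tX\tX^T)-\Sigma\|_2\le\epsilon_{n,1},\qquad
\|\Pn(\tX e)\|_2\le\epsilon_{n,1}C_{\cS}+\epsilon_{n,2}.
\end{equation}
The bound on $\Pn\Psi=\Sigma^{-1}\Pn(\tX e)$ follows.

\emph{Part (i).}
The bounds are nondecreasing in $c$, so we may assume $c\le c^*$. Since
$K\ge12\sigma_X^2\ge12\lambda$, condition \eqref{eq:cstar} forces
$\sqrt{u/n}\le1/24$. Thus $2\Delta^2\le2(12.5)^2u/n\le12\cdot32\,\bar cr/n$.
The second row of \eqref{eq:four} and \eqref{eq:const} now give
\begin{equation}\label{eq:second}
\|m\|_2^2\le32\bar cK\frac rn,\qquad
\|m\|_2\,|\Pn e|\le\eta_{n,1}C_{\cS}+\eta_{n,2}.
\end{equation}
Adding the left-hand inequalities of \eqref{eq:first} and \eqref{eq:second},
\[
\|\widehat\Sigma-\Sigma\|_2\le\bar cK\Big(\sqrt{\frac rn}+\frac{33r}{n}\Big)
\le\frac\lambda2 .
\]
So the eigenvalues of $\widehat\Sigma$ are at least $\lambda/2$, and
\[
\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_2
=\|\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}\|_2\le\delta_n,\qquad
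\|\widehat\Sigma^{-1}\|_2\le\min\{\delta_n+\lambda^{-1},2\lambda^{-1}\}.
\]
Multiply these by the right-hand inequalities of \eqref{eq:first} and
\eqref{eq:second}, respectively. This gives the bounds on $T_{n,S}$ and
$R_{n,S}$.

Finally, $r\ge1$, and \eqref{eq:cstar} implies $r\le n$. Hence
$\epsilon_{n,1},\epsilon_{n,2},\delta_n\lesssim\bar c\sqrt{r/n}$ and
$\eta_{n,1},\eta_{n,2}\lesssim\bar cr/n$ for every $c>0$, which gives the stated
rates. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:lem}

Let $\mathcal B:=\{f\in V:\sg{f}\le1\}$. This is a symmetric convex body in $V$;
let $\nu$ be the uniform probability measure on it. Define a tilt $s\in(0,1)$
and a random bilinear form $H$ by
\[
s:=\frac{\sqrt{u/n}}{1+\sqrt{u/n}},\qquad H(f,g):=sn\{\Pn(fg)-\E(fg)\}.
\]

\emph{A fixed pair.}
Let $f,g\in\mathcal B$. Then $\E e^{|fg|}\le\E(e^{f^2}+e^{g^2})/2\le2$.
Comparing power series gives $e^{sx}\le1+sx+s^2(e^{|x|}-1)$ for all real $x$.
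Hence $\E e^{sfg}\le1+s\E(fg)+s^2\le\exp\{s\E(fg)+s^2\}$, and by independence
\begin{equation}\label{eq:mgf}
\E e^{H(f,g)}\le e^{ns^2}\le e^u .
\end{equation}

\emph{All pairs.}
Fix the sample. For $f\in\mathcal B$, the set $(f+\mathcal B)/2$ lies in
$\mathcal B$, has $\nu$-measure $2^{-\dim V}\ge2^{-d}$, and has barycenter
$f/2$. By bilinearity, for $f,g\in\mathcal B$ the average of $H$ over
$(f+\mathcal B)/2\times(g+\mathcal B)/2$ is $H(f,g)/4$. Jensen's inequality on
this product set gives
\[
e^{H(f,g)/4}\le4^d\iint_{\mathcal B\times\mathcal B}e^{H}\,d\nu\,d\nu .
\]
The right side does not depend on $(f,g)$, so it also bounds $e^{D/4}$, where
$D:=\sup_{\mathcal B\times\mathcal B}H=\sup_{\mathcal B\times\mathcal B}|H|$.
Taking expectations and using \eqref{eq:mgf} yields $\E e^{D/4}\le4^de^u$. By
Markov's inequality, $\P(D>12u)\le4^de^{-2u}$. Since $12u/(sn)=\Delta$, the
event $\{D\le12u\}$ gives \eqref{eq:key} by homogeneity. \qed

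\subsection{Proof of Corollary \ref{cor:linear}}\label{app:cor1}

We first check Assumption \ref{ass:main}, along the lines of CNL. For $i<p$, the
error $\varepsilon_i$ is a linear combination of at most $q+t+1$ coordinates of
$\tX$, with coefficient $1$ on $\tX_i$. So $\Var(\varepsilon_i)\ge C_2$. Let
$|S|\le q+t+2$ and $\|v\|_2=1$, and write $v^T\tX_S=\sum_iw_i\varepsilon_i$.
Taking variances gives $\sum_{i<p}w_i^2\le C_3/C_2$. Also $|w_p|\le1$, because
$\varepsilon_p$ enters only $X_p$. Independent centered variables satisfy
$\sg{\sum_i\xi_i}^2\le C\sum_i\sg{\xi_i}^2$ for an absolute constant $C$
\citep[Proposition 2.6.1]{Vershynin18}. Hence $\sg{\tX_S}^*=O(1)$ uniformly
in $S$.

Assumption \ref{ass:main} therefore holds for both kinds of regression in
Section \ref{sec:mida}, with constants free of $n$ and $j$. In particular,
$\theta_j$ and $\gamma_j$ are uniformly bounded. Each coordinate of $\Psi_S$ is
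a product of two variables of bounded sub-Gaussian norm, so $Z_{tj}$ and
$Z_{jp}$ have bounded third absolute moments.

\emph{Consistency.}
For each $j$, apply Theorem \ref{thm:main} to the family $\cS_j$ with $Y=X_p$,
and to the single set $\{1,\dots,t\}$ with $Y=X_j$. In both cases
$1\le r_n=O(n^{1-b})$. Take $c=c^*=n^{b/4}$. Then $\bar c\sqrt{r_n/n}\to0$, so
\eqref{eq:cstar} eventually holds and all the bounds tend to zero, uniformly
in $j$. The total failure probability is at most $16p\exp(-n^{b/4})\to0$. Thus
$\max_j|\widetilde\gamma_j-\gamma_j|$ and $\max_j|\widehat\theta_j-\theta_j|$
tend to zero in probability. Both consistency claims follow, because the
parameters are bounded and all $E_{n,j}$ vanish when
$\widehat{\mathcal M}=\mathcal M$.

\emph{Expansions.}
Taking instead $c=c^*$ fixed and arbitrarily large gives
\begin{equation}\label{eq:ale}
\begin{aligned}
\widetilde\gamma_j-\gamma_j&=\Pn Z_{jp}+\zeta_1,&\qquad
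\zeta_1&=O_{\P}(k_j/n),\\
\widehat\theta_j-\theta_j&=\Pn Z_{tj}+\zeta_2,&
\zeta_2&=O_{\P}(1/n).
\end{aligned}
\end{equation}
The first line is the first expansion. Multiplying out
$(\widehat\theta_j-\zeta_2)(\widetilde\gamma_j-\zeta_1)$ shows that
\[
\widehat\eta_j=\widehat\theta_jE_{n,j}
+(\theta_j+\Pn Z_{tj})(\gamma_j+\Pn Z_{jp})
+(\widehat\theta_j-\zeta_2)\zeta_1+\widetilde\gamma_j\zeta_2 .
\]
This is the second expansion, provided that
$\zeta_2/\widehat\theta_j=O_{\P}(1)$.

To verify this, let $S=\{1,\dots,t\}$. The coordinates of $\tX_S$ have the same
span as $\varepsilon_1,\dots,\varepsilon_t$. The residual $e_S$ of $X_j$ is thus
a combination of the other errors, and is independent of $X_S$. Hence
\begin{equation}\label{eq:vart}
\E Z_{tj}^2=(\Sigma_S^{-1})_{tt}\Var(e_S)\ge C_2/C_3 .
\end{equation}
By \eqref{eq:ale} and Lyapunov's central limit theorem,
$\sqrt n(\widehat\theta_j-\theta_j)/(\E Z_{tj}^2)^{1/2}\to\mathcal N(0,1)$. The
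distribution functions converge uniformly, since the limit is continuous. So
$\P(|\widehat\theta_j|\le1/n)\to0$, as required. \qed

\subsection{Proof of Corollary \ref{cor:clt}}\label{app:cor2}

We first show that $Q(x,y)$ lies between two fixed positive multiples of
$x^2+y^2$. The upper bound follows from the moment bounds in Appendix
\ref{app:cor1}. For the lower bound we condition, as CNL do, on
$\mathcal F:=\sigma(X_{N_j},X_j)$. Let $U$ be the average over $G\in\mathcal M$
of the $X_j$-coordinate of $\Sigma_S^{-1}\tX_S$, where $S=S_j(G)$. Then $U$ is
affine in $(X_j,X_{N_j})$, with coefficient at least $1/C_3$ on $X_j$. So
$\E U^2\ge v_0/C_3^2$. The variables $U$, $Z_{tj}$ and $Z_{jp}-UX_p$ are
$\mathcal F$-measurable, and therefore
\[
Q(x,y)\ge\E\Var(xZ_{jp}+yZ_{tj}\mid\mathcal F)
=x^2\,\E\{U^2\Var(X_p\mid\mathcal F)\}\ge x^2v_0^2/C_3^2 .
\]
Also $|y|(\E Z_{tj}^2)^{1/2}\le Q(x,y)^{1/2}+|x|(\E Z_{jp}^2)^{1/2}$ by the
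triangle inequality. Together with \eqref{eq:vart}, this proves the lower bound.

Lyapunov's theorem now gives, for any deterministic $(x_n,y_n)\ne(0,0)$,
\begin{equation}\label{eq:clt}
\sqrt n\,\Pn(x_nZ_{jp}+y_nZ_{tj})\big/Q(x_n,y_n)^{1/2}\to\mathcal N(0,1).
\end{equation}
We may replace $\widehat\gamma_j$ by $\widetilde\gamma_j$, since they agree with
probability tending to one. Both remainders in \eqref{eq:ale} are
$o_{\P}(n^{-1/2})$. Part (i) follows from \eqref{eq:clt} with
$(x_n,y_n)=(1,0)$.

For part (ii), \eqref{eq:ale} and the triangle inequality for the norm $Q^{1/2}$
give
\begin{align*}
\widehat\eta_j-\eta_j&=\Pn(\theta_jZ_{jp}+\gamma_jZ_{tj})
 +o_{\P}(M_n/\sqrt n)+O_{\P}(1/n),\\
Q(\widehat\theta_j,\widetilde\gamma_j)^{1/2}
 &=Q(\theta_j,\gamma_j)^{1/2}+O_{\P}(n^{-1/2}).
\end{align*}
Here $Q(\theta_j,\gamma_j)^{1/2}$ is of order $M_n$, and $\sqrt nM_n\to\infty$.
Both claims follow from \eqref{eq:clt} and Slutsky's theorem.

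For part (iii), put $W_{n,1}:=\sqrt n\,\widehat\theta_j/(\E Z_{tj}^2)^{1/2}$ and
$W_{n,2}:=\sqrt n\,\widetilde\gamma_j/(\E Z_{jp}^2)^{1/2}$. Since
$\sqrt nM_n\to0$, \eqref{eq:ale}, \eqref{eq:clt} and the Cram\'er--Wold device
give $(W_{n,1},W_{n,2})\to(W_1,W_2)$ in distribution. Also $n\eta_j\to0$, so
\[
\widetilde T_n=\frac{W_{n,1}W_{n,2}+o(1)}
{(W_{n,1}^2+W_{n,2}^2+2\rho_nW_{n,1}W_{n,2})^{1/2}} .
\]
The bounds on $Q$ imply $|\rho|<1$, so the limiting denominator is almost surely
positive. The continuous mapping theorem completes the proof. \qed

\end{document}
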